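\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\title{State-Holding Memory and Data Freshness:\\ An Exact Law for On-Off Links and a Bound for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how channel memory changes the age of information (AoI) over an arbitrary stationary on-off channel. Memory $\eta$ means that each slot repeats the good or bad state of the previous slot with probability $\eta$, and otherwise takes the next state of a base sequence. The Gilbert-Elliott (GE) channel is the case of an i.i.d.\ base. For Bernoulli arrivals, we find the exact effect of $\eta$ on the AoI distribution under the first-come-first-served (FCFS) policy: two random variables of the base system are replaced by sums of that many independent geometric variables. Consequently, the AoI is stochastically nondecreasing in $\eta$, its average gap to the preemptive policy grows at least in proportion to $\frac{1}{1-\eta}$, and the optimal update rate does not increase. We then show that the same law is a stochastic lower bound for lossless multi-hop networks with arbitrarily correlated links and finite or infinite relay buffers, provided that the links hold their states together and a packet may cross several hops in one slot. The AoI of every such network is also stochastically nondecreasing in $\eta$. For periodic arrivals, we prove monotonicity in the increasing convex order.
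\end{abstract}

\section{Introduction}
A monitor that tracks a remote process needs recent data, and the age of information (AoI) measures how recent its data are \cite{kaul}. For queues with independent service times, the AoI distribution is well understood in both continuous and discrete time \cite{inoue,kosta}. Wireless losses, however, come in bursts. The AoI over Markov channels has therefore been studied in, e.g., \cite{buyukates,yao,dadlani}, and stochastic orderings for a Gaussian model of correlated delays were obtained in \cite{gauss}.

Our starting point is the work of Guan and Xu \cite{guan} on the on-off Gilbert-Elliott (GE) channel. They computed the average AoI under the first-come-first-served (FCFS) and preemptive last-generated-first-served (pLGFS) policies. On the symmetric channel, memory $\eta$ adds $\frac{\eta}{1-\eta}$ under pLGFS, and it adds more under FCFS with Bernoulli arrivals. Their derivation solves a two-state model on one link. It leaves open whether these findings are properties of that model or of memory itself.

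In queueing theory, the assertion that a slower environment causes more congestion is known as Ross's second conjecture \cite{ross}. It was proved for Markov environments of a special or monotone structure \cite{chang,baeuerle}. These arguments rest on convexity and supermodularity, which compare expectations of convex functions rather than violation probabilities. Leskel\"a \cite{leskela} surveyed the problem and also posed it in discrete time, with transition matrices $\eta I+(1-\eta)P$. Shmalo \cite{shmalo} recently disproved the continuous-time conjecture for general Markov environments and service laws. Monotonicity in the memory thus cannot be taken for granted.

This letter shows that on-off channels need no Markov, reversibility or monotonicity assumption at all. Its main contributions are as follows.
\begin{itemize}
\item For one link with Bernoulli arrivals, we give the FCFS AoI distribution at every $\eta$ in terms of the base system alone (Theorem~\ref{th:law}). This yields stochastic monotonicity, a formula for the average AoI, and the monotonicity of the optimal update rate.
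\item We prove that the single-link law is a lower bound for lossless FCFS networks in which the links hold their states together and forwarding within a slot is allowed (Theorem~\ref{th:net}). In these networks, with Bernoulli arrivals, every AoI violation probability is nondecreasing in $\eta$.
\item We treat the generate-at-will and periodic models of \cite{guan} in the same generality. For the GE channel, the numerical algorithm of \cite{guan} for periodic FCFS reduces to one scalar root.
\end{itemize}
Section~\ref{sec:ex} shows what can go wrong with hidden channel states and with one hop per slot.

Two of our tools are classical. Counting memoryless phases, as in Lemma~\ref{lem:key}, is the discrete analogue of the device that links fluid queues to quasi-birth-and-death processes \cite{ramaswami}. Lemma~\ref{lem:sort} is proved by two-point symmetrization \cite{baernstein}. We also use the min-plus description of networks \cite{baccelli}, which was applied to the AoI in \cite{noroozi}. To our knowledge, the exact law and the network comparison are new.

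\section{System Model}\label{sec:model}
Time is slotted. At most one packet is generated at the beginning of a slot, independently of the channel. A good slot delivers one waiting packet, possibly the one just generated, and a bad slot delivers none. As in \cite{guan}, we use three arrival models:
\begin{itemize}
\item \emph{Bernoulli arrival:} each slot has a new packet independently with probability $\lambda\in(0,1)$.
\item \emph{Periodic arrival:} there is one packet every $K$ slots, with a uniform random phase.
\item \emph{Generate-at-will arrival:} there is a new packet in every slot under pLGFS, and in the slot after each delivery under FCFS. This last case is the only one in which arrivals depend on the channel.
\end{itemize}
The pLGFS policy sends the newest packet. The FCFS policy sends the oldest undelivered packet from an infinite buffer.

The \emph{base channel} is any stationary sequence $C(t)\in\{0,1\}$, $t\in\mathbb Z$, where $1$ means good. For $\eta\in[0,1)$, the \emph{channel with memory $\eta$} is
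\begin{align}
C^\eta(t)=C(\kappa_t).\label{eq:hold}
\end{align}
Here $\kappa_0=0$, and the increments $\kappa_t-\kappa_{t-1}$ are i.i.d.\ and independent of $C$. They equal $0$ with probability $\eta$ and $1$ otherwise. The sequence $C^\eta$ is again stationary.

If $C$ is a function of a Markov chain with transition matrix $P$, then $C^\eta$ is the same function of the chain $\eta I+(1-\eta)P$. If $C$ is i.i.d.\ with $\Pb(C(0)=1)=q$, then $C^\eta$ is the channel $GE(p,r)$ of \cite{guan}, with $p=(1-\eta)(1-q)$, $r=(1-\eta)q$ and $\eta=1-p-r$.

Composing two independent time changes gives
\begin{align}
(C^{\eta_1})^{\eta}\eqd C^{\eta_2},\qquad 1-\eta_2=(1-\eta_1)(1-\eta),\label{eq:semi}
\end{align}
where $\eqd$ denotes equality in distribution. Since the base is arbitrary, a comparison of memory $\eta$ with memory $0$ therefore compares any two values of the memory.

We observe the system at the end of slot $0$ and call slot $1-i$ \emph{position} $i$. A packet generated at position $i$ has age $i$. The AoI $\Delta$ is the age of the newest delivered packet, and the average AoI is $\bar\Delta=\E[\Delta]$. The subscripts $B$, $p$, $wi$ refer to the three arrival models, and $F$, $L$ refer to the two policies.

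Put $c_i=C(1-i)$ and $S(n)=c_1+\dots+c_n$. Let $A_n$ be the number of packets generated in positions $1,\dots,n$. The FCFS backlog, obtained by starting empty in the remote past, is
\begin{align}
Q=\sup_{n\ge0}\,\{A_n-S(n)\}.\label{eq:Q}
\end{align}
The AoI exceeds an integer $a\ge0$ exactly when the $A_a$ newest packets are all undelivered. Hence, under FCFS,
\begin{align}
\Delta>a\iff A_n-A_a\ge S(n)\ \text{ for some }n\ge0.\label{eq:event}
\end{align}
Infinite values are allowed, so no stability assumption is needed.

Read backwards, $C^\eta$ consists of $N_1$ copies of $c_1$, then $N_2$ copies of $c_2$, and so on. We call these groups \emph{blocks}. Their lengths are i.i.d., and we write
\begin{align}
\Pb(N_i=n)=(1-\eta)\eta^{n-1}\ \ (n\ge1),\qquad T_n=N_1+\dots+N_n,\qquad T_0=0,\quad T_\infty=\infty.
\end{align}
A superscript $\eta$ marks a quantity computed from $C^\eta$ instead of $C$. Finally, $X\ge_{st}Y$ means that $\Pb(X>a)\ge\Pb(Y>a)$ for all $a$.

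\section{The AoI with Bernoulli Arrival Model}\label{sec:ber}
Let $\Gamma,G_1,G_2,\dots$ be independent of each other and of the channel, with $\Pb(\Gamma=n)=\Pb(G_i=n)=\lambda(1-\lambda)^{n-1}$ for $n\ge1$.

\subsection{AoI under pLGFS policy}
Let $U=\sup\{n:S(n)=0\}$ be the length of the current run of bad slots in the base channel. Clearly $U^\eta=T_U$. The receiver holds the newest packet generated no later than the last good slot. Therefore
\begin{align}
\Delta^\eta_{BL}\eqd T_U+\Gamma,\qquad \bar\Delta^\eta_{BL}=\frac1\lambda+\frac{\E[U]}{1-\eta}.\label{eq:BL}
\end{align}
The term $\frac{\eta}{1-\eta}$ of \cite{guan} thus appears for every base channel, multiplied by $\E[U]$.

\subsection{AoI under FCFS policy}
Under FCFS, longer bad periods build up the queue, while longer good periods drain it. To weigh the two effects we need one more variable of the base system,
\begin{align}
W=\sup_{n\ge0}\,\{n-G_1-\dots-G_{S(n)}\}.\label{eq:W}
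\end{align}
Note that $W\ge U$. We put $V=W-U$, with $V=0$ if $U=\infty$.

\begin{lemma}\label{lem:rep}
For every fixed binary sequence $c_1,c_2,\dots$, the FCFS AoI with Bernoulli arrivals satisfies
\begin{align}
\Delta_{BF}\eqd\max\{U+\Gamma,\ W+1\}.
\end{align}
\end{lemma}
\emph{Proof:} Fix $a\ge0$ and split \eqref{eq:event} into the cases $n\le a$ and $n\ge a$.

For $n\le a$, the inequality requires $S(n)=0$ and $A_n=A_a$. It holds for some such $n$ exactly when positions $U+1,\dots,a$ contain no packet, which is vacuous if $U\ge a$. This event has probability $(1-\lambda)^{(a-U)^+}=\Pb(U+\Gamma>a)$.

For $n\ge a$, write the packet positions beyond $a$ as $a+G_1,\ a+G_1+G_2,\dots$. The inequality becomes $n-G_1-\dots-G_{S(n)}\ge a$, which no $n<a$ can satisfy. This event therefore has probability $\Pb(W+1>a)$.

The two events depend on disjoint sets of positions, so they are independent. So are $U+\Gamma$ and $W+1$, because the channel is fixed. \QEDA

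The next identity shows that a good block acts on a sum of block lengths just as one good slot acts on the number of summands.

\begin{lemma}\label{lem:key}
Let $Y,Y_1,Y_2,\dots$ have the law of $G_1-1$, and let $N$ have the law of $N_1$. Suppose that these variables and the process $(T_n)$ are independent. Put $Z=Y_1+\dots+Y_N$. Then, for every integer $w\ge0$,
\begin{align}
(T_w-Z)^+\eqd T_{(w-Y)^+}.\label{eq:key}
\end{align}
\end{lemma}
\emph{Proof:} Regard $T_1,T_2,\dots$ as the success times of Bernoulli trials with success probability $1-\eta$. Let $M$ be the number of successes among the first $Z$ trials. The later trials are independent of $(Z,M)$. If $T'_1,T'_2,\dots$ are their success times, counted from $Z$, and $T'_0=0$, then
\begin{align}
(T_w-Z)^+=T'_{(w-M)^+},\label{eq:phase}
\end{align}
where $(T'_n)$ is a copy of $(T_n)$ independent of $M$.

It remains to show that $M\eqd Y$. With $\beta=\frac{1-\lambda}{\lambda}$ and $x\in[0,1]$, we have
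\begin{align}
\E[x^Y]=\frac1{1+\beta(1-x)},\qquad
\E[x^Z]=\frac{(1-\eta)\E[x^Y]}{1-\eta\,\E[x^Y]}=\frac1{1+\frac{\beta(1-x)}{1-\eta}}.
\end{align}
Given $Z$, the variable $M$ is binomial. Hence
\begin{align}
\E[x^M]=\E\big[(\eta+(1-\eta)x)^Z\big]=\frac1{1+\beta(1-x)}=\E[x^Y],
\end{align}
as required. \QEDA

\begin{theorem}\label{th:law}
For one link with Bernoulli arrivals, any base channel and any $\eta\in[0,1)$, the FCFS AoI satisfies
\begin{align}
\Delta^\eta_{BF}\eqd\max\{T_U+\Gamma,\ T_W+1\}.\label{eq:law}
\end{align}
On the right, the pair $(U,W)$, the process $(T_n)$ and $\Gamma$ are independent, and only $(T_n)$ depends on $\eta$. Moreover, $W^\eta\eqd T_W$. Both statements hold for each fixed binary sequence $c_1,c_2,\dots$.
\end{theorem}
\emph{Proof:} Fix the sequence. The statement for a random base follows by averaging.

By \eqref{eq:W}, $W=\sup_{n\ge0}(X_1+\dots+X_n)$ with independent steps. Here $X_i=1$ if $c_i=0$, and $X_i\eqd-Y$ if $c_i=1$. Fix $L$ and define
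\begin{align}
R_{L+1}=0,\qquad R_i=(R_{i+1}+X_i)^+,\quad i=L,\dots,1.
\end{align}
Then $R_1$ is the supremum restricted to $n\le L$.

Run the same recursion slot by slot over the first $L$ blocks of $C^\eta$, and let $R_i^\eta$ be its value after block $i$. A bad block adds its length. In a good block all steps are nonpositive, so the successive truncations at zero merge into one. Thus
\begin{align}
R^\eta_i=\begin{cases}R^\eta_{i+1}+N_i,&c_i=0,\\ (R^\eta_{i+1}-Z_i)^+,&c_i=1,\end{cases}\label{eq:block}
\end{align}
where $Z_i\eqd Z$, and $(N_i,Z_i)$ is independent of $R^\eta_{i+1}$.

We claim that $R^\eta_i\eqd T'_{R_i}$, where $(T'_n)$ is an independent copy of $(T_n)$. This is trivial for $i=L+1$. Suppose that it holds for $i+1$, and condition on $R_{i+1}=w$. If $c_i=0$, the claim for $i$ follows from $T'_w+N_i\eqd T'_{w+1}$. If $c_i=1$, it is Lemma~\ref{lem:key}. As $L\to\infty$, $R_1$ increases to $W$ and $R_1^\eta$ increases to $W^\eta$. Hence $W^\eta\eqd T'_W$.

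If $U=\infty$, both sides of \eqref{eq:law} are infinite. Otherwise $V$ is the supremum \eqref{eq:W} for the sequence $c_{U+1},c_{U+2},\dots$. Likewise $W^\eta=T_U+V^\eta$, where $V^\eta$ involves only the blocks after the $U$th and is independent of $T_U$. The claim, applied to the shifted sequence, gives $V^\eta\eqd T'_V$. Therefore $(U^\eta,W^\eta)\eqd(T_U,T_W)$, with $(T_n)$ independent of $W$. Now apply Lemma~\ref{lem:rep} to $C^\eta$, conditionally on the block lengths. \QEDA

To pass to averages, define
\begin{align}
\varphi_\lambda(n)=\E[(n+1-\Gamma)^+]=\sum_{i=1}^n\big(1-(1-\lambda)^i\big)=n-\beta\big(1-(1-\lambda)^n\big).
\end{align}

\begin{corollary}\label{cor}
For one link with Bernoulli arrivals and any base channel, the following hold.
\begin{enumerate}
\item $\Delta^{\eta_2}_{BF}\ge_{st}\Delta^{\eta_1}_{BF}$ whenever $\eta_2\ge\eta_1$.
\item $\bar\Delta^\eta_{BF}=\bar\Delta^\eta_{BL}+g(\lambda,\eta)$, where the gap between the two policies is
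\begin{align}
g(\lambda,\eta)=\frac{\E[V]}{1-\eta}-\frac{1-\lambda}{\lambda}\big(1-\E[z^V]\big),\qquad z=\frac{(1-\eta)(1-\lambda)}{1-\eta(1-\lambda)}.\label{eq:gap}
\end{align}
The product $(1-\eta)g(\lambda,\eta)$ is nonnegative and nondecreasing in $\eta$.
\item Suppose that $\lambda_1$ minimizes the FCFS average AoI at memory $\eta_1$, with a finite minimum. Then at any memory $\eta_2>\eta_1$, no rate above $\lambda_1$ does better than $\lambda_1$.
\end{enumerate}
\end{corollary}
\emph{Proof:} 1) Since $T_n\ge n$, \eqref{eq:law} gives $\Delta^\eta_{BF}\ge_{st}\Delta^0_{BF}$. Apply \eqref{eq:semi}.

2) The right side of \eqref{eq:law} has the law of $T_U+\Gamma+(T'_V+1-\Gamma)^+$. Hence $g=\E[\varphi_\lambda(T_V)]$, and \eqref{eq:gap} follows from $\E[(1-\lambda)^{N_1}]=z$. The linear interpolation of $\varphi_\lambda$ is convex and vanishes at $0$. By Jensen's inequality,
\begin{align}
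\E[\varphi_\lambda(T_v)]\ge\varphi_\lambda\Big(\frac v{1-\eta}\Big)\ge\frac{\varphi_\lambda(v)}{1-\eta}.\label{eq:jensen}
\end{align}
Thus $(1-\eta)g(\lambda,\eta)\ge g(\lambda,0)\ge0$. Apply \eqref{eq:semi} again.

3) Couple the block lengths so that $N_i^{(1)}\le N_i^{(2)}$ at the memories $\eta_1$ and $\eta_2$. Then $g(\lambda,\eta_2)=g(\lambda,\eta_1)+\E[h(\lambda,V)]$, where
\begin{align}
h(\lambda,v)=\E\bigg[\sum_{T_v^{(1)}<i\le T_v^{(2)}}\big(1-(1-\lambda)^i\big)\bigg].
\end{align}
The summands increase with $\lambda$ and with $i$. Both the first index and the number of summands are nondecreasing in $v$. So $h$ is nondecreasing in both arguments.

By \eqref{eq:W}, $V$ is stochastically nondecreasing in $\lambda$, while $U$ does not depend on $\lambda$. The average AoI added in passing from $\eta_1$ to $\eta_2$ is therefore nondecreasing in $\lambda$. A rate above $\lambda_1$ is no better at $\eta_1$, and it suffers at least as large an increase. \QEDA

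The backlog obeys a similar law. By \eqref{eq:Q}, $Q\ge x$ holds exactly when the $(S(n)+x)$th newest packet has position at most $n$ for some $n$. Separating the first $x$ gaps between packets shows that $Q$ is distributed as a binomial variable with parameters $W$ and $\lambda$. Hence $Q^\eta$ is stochastically nondecreasing in $\eta$, and
\begin{align}
\E[Q^\eta]=\frac{\E[Q^0]}{1-\eta}.
\end{align}
This answers the counterpart, for on-off service, of the discrete-time monotonicity question in \cite{leskela}.

\section{The AoI with Generate-at-Will Arrival Model}
\begin{lemma}
For one link with generate-at-will arrivals and any base channel, both policies satisfy
\begin{align}
\bar\Delta^\eta_{wi}=\bar\Delta^0_{wi}+\frac{\eta}{1-\eta}\,\E[U],\qquad 0<\eta<1.
\end{align}
\end{lemma}
\emph{Proof:} We may assume $U<\infty$. Under pLGFS the AoI is $T_U+1$, which gives the claim.

Under FCFS the last delivered packet was generated just after the second most recent good slot. Let $B$ be the number of bad slots between the two most recent good slots of the base channel. With memory, the corresponding $B$ bad blocks separate the two most recent good slots only if $N_{U+1}=1$. Otherwise those two slots are adjacent. Hence
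\begin{align}
\Delta^\eta_{wiF}=T_U+1+\mathbf 1\{N_{U+1}=1\}\,(T_{U+1+B}-T_{U+1}).
\end{align}
The last term has mean $(1-\eta)\cdot\frac{\E[B]}{1-\eta}$, which does not depend on $\eta$. \QEDA

\section{The AoI with Periodic Arrival Model}\label{sec:per}
Let $\Phi$ be uniform on $\{1,\dots,K\}$ and independent of the channel.

\subsection{AoI under pLGFS policy}
As in \eqref{eq:BL}, $\Delta^\eta_{pL}\eqd T_U+\Phi$, so that $\bar\Delta^\eta_{pL}=\frac{K+1}2+\frac{\E[U]}{1-\eta}$.

\subsection{AoI under FCFS policy}
Define $W_K=\sup_{n\ge0}\{n-KS(n)\}$. Recall that the increasing convex order compares the expectations of all nondecreasing convex functions.

\begin{lemma}\label{lem:per}
For one link with period $K\ge2$ and any base channel, $\Delta^\eta_{pF}\eqd W_K^\eta+\Phi$. Both $(1-\eta)W_K^\eta$ and $\Delta^\eta_{pF}$ are nondecreasing in $\eta$ in the increasing convex order. Moreover,
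\begin{align}
(1-\eta)\Big(\bar\Delta^\eta_{pF}-\frac{K+1}2\Big)\ \uparrow\ \E[W]\qquad\text{as }\eta\uparrow1,\label{eq:slope}
\end{align}
where $W$ is the variable \eqref{eq:W} of the base system with \emph{Bernoulli} arrivals at rate $\lambda=1/K$.
\end{lemma}
\emph{Proof:} For a fixed $a$, the first packet beyond position $a$ is at $a+\Phi'$, with $\Phi'$ uniform on $\{1,\dots,K\}$. Then $A_n-A_a=\lfloor(n-a-\Phi')/K\rfloor+1$ for all $n\ge0$. So \eqref{eq:event} reads $W_K+(K+1-\Phi')>a$. This gives the representation for any channel.

Fix the base sequence. For every $n$,
\begin{align}
W_K^\eta\ge T_n-KS^\eta(T_n),\qquad \E[S^\eta(T_n)]\le\frac{S(n)}{1-\eta}.\label{eq:perlow}
\end{align}
The second relation is an equality here, but only the inequality is needed. For nondecreasing convex $\psi$, Jensen's inequality gives $\E[\psi((1-\eta)W_K^\eta)]\ge\psi(n-KS(n))$. Take the supremum over $n$, average over the base, and apply \eqref{eq:semi}. This orders $(1-\eta)W_K^\eta$. Since $W_K^\eta\ge0$, it also orders $W_K^\eta$ and $W_K^\eta+\Phi$.

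Jensen's inequality over the $G_i$ in \eqref{eq:W}, followed by Theorem~\ref{th:law}, gives $\E[W_K^\eta]\le\E[W^\eta]=\E[W]/(1-\eta)$.

For the reverse bound, restrict both suprema to $L$ blocks. The restricted $W_K^\eta$ obeys \eqref{eq:block} with $(K-1)N_i$ in place of $Z_i$. The two restricted suprema thus differ by at most the sum of $|Z_i-(K-1)N_i|$ over the good blocks. This sum has mean at most $L\sqrt{\operatorname{Var}(Y)/(1-\eta)}$. Since $(1-\eta)\E[R_1^\eta]=\E[R_1]$, we obtain $\liminf_{\eta\uparrow1}(1-\eta)\E[W_K^\eta]\ge\E[R_1]$. Letting $L\to\infty$ proves \eqref{eq:slope}. \QEDA

By \eqref{eq:BL} and \eqref{eq:gap}, $(1-\eta)\bar\Delta_{BF}^\eta$ has the same limit $\E[W]$. For long memory, periodic and Bernoulli updates of equal rate therefore agree to leading order.

\section{The AoI in Multi-Hop Networks}\label{sec:net}
Consider $H$ links. Their base states $C(t)=(C_1(t),\dots,C_H(t))\in\{0,1\}^H$ form any stationary sequence, with any dependence between the links. Memory is added to the whole vector by \eqref{eq:hold}, as when one environment drives all links.

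Packets keep their order and are never dropped. Let $D_0(t)$ count the packets generated, and $D_j(t)$ those that have crossed link $j$, by the end of slot $t$. The network follows
\begin{align}
D_j(t)=\min\Big\{D_0(t),\ \min_{1\le i\le H}\big[D_i(t-1)+C_i(t)+d_{ij}\big]\Big\},\label{eq:net}
\end{align}
with constants $d_{ij}\in\{0,1,\dots,\infty\}$ and $d_{jj}=0$. The receiver is behind link $H$.

For example, take a line in which the relay after link $j$ can store $b_j\le\infty$ packets between slots. Sending as much as possible subject to
\begin{align}
D_j(t)\le D_j(t-1)+C_j(t),\qquad D_j(t)\le D_{j-1}(t),\qquad D_j(t)\le D_{j+1}(t)+b_j\ \ (j<H)
\end{align}
gives \eqref{eq:net}, with $d_{ij}=0$ for $i\le j$ and $d_{ij}=b_j+\dots+b_{i-1}$ for $i>j$. Window flow control and fork-join constraints have the same form. In this model a packet may cross several good links in one slot, as when a slot is a frame in which the hops transmit in order.

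Write $c_i(j)=C_j(1-i)$. Iterating \eqref{eq:net} back to an empty system shows that \eqref{eq:Q} and \eqref{eq:event} hold for the end-to-end backlog and AoI, now with
\begin{align}
S(n)=\min_{j_1,\dots,j_n}\ \sum_{i=1}^n\big[d_{j_ij_{i-1}}+c_i(j_i)\big],\qquad j_0=H.\label{eq:route}
\end{align}
A minimizing route can be shortened, or extended by repeating its last link. Hence
\begin{align}
\hat c_n=S(n)-S(n-1)\in\{0,1\}.
\end{align}
We call $(\hat c_n)$ the \emph{equivalent link}, and define $U$, $W$ and $V$ from it as before.

Adding memory to the network is not the same as adding it to the equivalent link. Minimizing routes of different lengths need not extend one another, so one block may be good for some routes and bad for others. The following lemma shows that this can only hurt. For $\epsilon\in\{1,0,-1\}^L$, put
\begin{align}
x(\epsilon)=\sum_{i:\,\epsilon_i=1}N_i,\qquad y(\epsilon)=\sum_{i:\,\epsilon_i=-1}N_i,
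\end{align}
and let $\epsilon^\downarrow$ be $\epsilon$ sorted in nonincreasing order.

\begin{lemma}\label{lem:sort}
Let $f(x,y)$ be bounded, nondecreasing in $x$ and nonincreasing in $y$. For every nonempty family $\mathcal F\subseteq\{1,0,-1\}^L$,
\begin{align}
\E\Big[\max_{\epsilon\in\mathcal F}f\big(x(\epsilon),y(\epsilon)\big)\Big]\ge
\E\Big[\max_{\epsilon\in\mathcal F}f\big(x(\epsilon^\downarrow),y(\epsilon^\downarrow)\big)\Big].
\end{align}
\end{lemma}
\emph{Proof:} See the Appendix. \QEDA

\begin{theorem}\label{th:net}
Consider any network \eqref{eq:net} with any base sequence and the common memory \eqref{eq:hold}.
\begin{enumerate}
\item With Bernoulli arrivals, and with the same independence as in \eqref{eq:law},
\begin{align}
\Delta^\eta_{BF}\ge_{st}\max\{T_U+\Gamma,\ T_W+1\}.\label{eq:netlaw}
\end{align}
Equality in distribution holds at $\eta=0$, and for every $\eta$ if $H=1$. The AoI $\Delta^\eta_{BF}$ is stochastically nondecreasing in $\eta$, and $(1-\eta)(\bar\Delta^\eta_{BF}-\frac1\lambda)$ is nondecreasing.
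\item With periodic arrivals, $\Delta^\eta_{pF}$ is nondecreasing in $\eta$ in the increasing convex order, and $(1-\eta)(\bar\Delta^\eta_{pF}-\frac{K+1}2)$ is nondecreasing.
\end{enumerate}
\end{theorem}
\emph{Proof:} Fix the base sequence and an integer $L$. For each $0\le n\le L$, choose a minimizing route in \eqref{eq:route}. Let $\delta$ be the sum of its terms $d_{j_ij_{i-1}}$. The route meets $S(n)-\delta$ good states. Since $S(n)\le n$, it meets at least $\delta$ bad states.

Define a vector $\epsilon^n\in\{1,0,-1\}^L$ as follows. Give the label $-1$ to the good positions of the route and to $\delta$ of its bad positions. Give the label $1$ to its other bad positions, and $0$ to the positions beyond $n$. Thus $\epsilon^n$ has $S(n)$ entries $-1$ and $n-S(n)$ entries $1$.

In the network with memory, follow the route that stays on link $j_i$ throughout block $i$. As $d_{jj}=0$ and $N_i\ge1$,
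\begin{align}
S^\eta(T_n)\le\delta+\sum_{i=1}^nN_i\,c_i(j_i)\le y(\epsilon^n),\qquad T_n=x(\epsilon^n)+y(\epsilon^n).\label{eq:stretch}
\end{align}
In particular, \eqref{eq:perlow} holds. The first two paragraphs of the proof of Lemma~\ref{lem:per} now give part 2).

For part 1), fix $a\ge0$ and condition on the arrivals, which are independent of the block lengths. Put
\begin{align}
f(x,y)=\mathbf 1\{A_{x+y}-A_a\ge y\}.
\end{align}
This function is nondecreasing in $x$. It is nonincreasing in $y$ because a slot contains at most one arrival. By \eqref{eq:event}, \eqref{eq:stretch} and Lemma~\ref{lem:sort},
\begin{align}
\Pb(\Delta^\eta_{BF}>a)\ge\E\Big[\max_{n\le L}f\big(x(\epsilon^n),y(\epsilon^n)\big)\Big]
\ge\E\Big[\max_{n\le L}f\big(x(\epsilon^{n\downarrow}),y(\epsilon^{n\downarrow})\big)\Big].\label{eq:chain}
\end{align}

Here $x(\epsilon^{n\downarrow})$ is the sum of the first $n-S(n)$ of $N_1,\dots,N_L$, and $y(\epsilon^{n\downarrow})$ is the sum of the last $S(n)$. Assign $N_1,N_2,\dots$ to the successive bad entries of $\hat c_1,\dots,\hat c_L$, and $N_L,N_{L-1},\dots$ to its successive good entries. Each $N_i$ is used exactly once, so this constructs the first $L$ blocks of the equivalent link with memory $\eta$. Its first $n$ blocks contain $x(\epsilon^{n\downarrow})$ bad slots and $y(\epsilon^{n\downarrow})$ good slots.

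On a single link, the number of arrivals minus the number of good slots is monotone within each block. It therefore suffices to test \eqref{eq:event} at the ends of blocks. Hence, as $L\to\infty$, the right side of \eqref{eq:chain} tends to the probability that the equivalent link with memory $\eta$ has AoI greater than $a$. Average over the arrivals and apply Theorem~\ref{th:law} to the fixed sequence $(\hat c_n)$. This proves \eqref{eq:netlaw}.

Equality at $\eta=0$ is Lemma~\ref{lem:rep}, and equality for $H=1$ is Theorem~\ref{th:law}. Since $T_n\ge n$, we get $\Delta^\eta_{BF}\ge_{st}\Delta^0_{BF}$. By \eqref{eq:jensen},
\begin{align}
\bar\Delta^\eta_{BF}-\frac1\lambda\ge\frac{\E[U]+\E[\varphi_\lambda(V)]}{1-\eta}=\frac{\bar\Delta^0_{BF}-\frac1\lambda}{1-\eta}.
\end{align}
Both monotonicity statements now follow from \eqref{eq:semi}. \QEDA

\section{Examples}\label{sec:ex}
The first two examples specialize the results to $GE(p,r)$ with $p,r>0$ and $p+r\le1$, whose base is i.i.d.\ with $q=\frac r{p+r}$. We use a standard fact. If a random walk has i.i.d.\ integer steps $X\le1$ with negative mean and $\Pb(X=1)>0$, it reaches level $n\ge0$ with probability $\sigma^n$. Here $\sigma$ is the unique root in $(0,1)$ of $\sigma=\E[\sigma^{1-X}]$.

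\begin{example}[Bernoulli arrivals]
For $\lambda<q$ we get $\Pb(W\ge n)=\sigma^n$ with $\sigma=\frac{1-q}{1-\lambda}$. Also $V\eqd(W-Y)^+$ with $Y$ independent of $W$. Hence, for $n\ge1$,
\begin{align}
\Pb(V\ge n)=\frac\lambda q\,\sigma^n,\qquad \Pb(T_V\ge n)=\frac{\lambda\sigma}q\big(\eta+(1-\eta)\sigma\big)^{n-1}.
\end{align}
Summing the latter against $1-(1-\lambda)^n$ gives
\begin{align}
g=\frac pr\cdot\frac{\lambda^2}{\big(r-(p+r)\lambda\big)\big(r-(p+r)\lambda+\lambda\big)},
\end{align}
which is the gap found in \cite{guan}.
\end{example}

\begin{example}[Periodic arrivals]
Let $Kq>1$. Identity \eqref{eq:phase} holds for any independent nonnegative integer $Z$, in particular for $Z=(K-1)N$. The induction in Theorem~\ref{th:law} then gives $W_K^\eta\eqd T_J$, with $J$ independent of $(T_n)$. Here $J$ is the maximum of a walk with step $1$ with probability $1-q$, and step $-M$ otherwise.

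Thus $\Pb(J\ge n)=\sigma^n$, where $\sigma=1-q+q\sigma\E[\sigma^M]$. With $x=\eta+(1-\eta)\sigma$, we have $\E[\sigma^M]=\frac{(1-\eta)x^{K-1}}{1-\eta x^{K-1}}$. It follows that
\begin{align}
\bar\Delta_{pF}=\frac{K+1}2+\frac{x-\eta}{(1-\eta)(1-x)},
\end{align}
where $x$ is the unique root in $(\eta,1)$ of $(1-p)x^K-\eta x^{K-1}=x-1+r$.
\end{example}

The last two examples concern the limits of the model. Both use pLGFS with a new packet in every slot, so no queueing is involved.

\begin{example}[Hidden states]
Suppose that memory holds an erasure \emph{probability}, and that each slot draws its outcome afresh. Let the base probabilities repeat the pattern $(0,1,\varepsilon,\varepsilon,1)$ with a uniform phase. Counting the windows of four slots with no repetition or one repetition gives
\begin{align}
\Pb(\Delta>4)&=\frac{\varepsilon^2}5\Big[(1-\eta)^3+2(1+2\varepsilon)\eta(1-\eta)^2\Big]+O(\eta^2)\notag\\
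&=\frac{\varepsilon^2}5\big[1-(1-4\varepsilon)\eta\big]+O(\eta^2).
\end{align}
For $0<\varepsilon<\frac14$, a little memory lowers this violation probability.
\end{example}

\begin{example}[One hop per slot]
Take four links in a line, all in the same state, and let a packet cross at most one link per slot. The AoI is then the position of the fourth most recent good slot. Let the base repeat three good slots followed by $L$ bad slots, with a uniform phase.

During a bad period, the fourth most recent good slot precedes the previous bad period exactly when the three intervening good blocks all have length one. Hence, for fixed $\eta$ and $L\to\infty$,
\begin{align}
\bar\Delta=L\Big[\frac1{2(1-\eta)}+(1-\eta)^2\Big]+O(1).
\end{align}
The bracket equals $\frac32$ at $\eta=0$ and $\frac{43}{36}$ at $\eta=\frac13$. Without forwarding within a slot, memory can therefore lower even the average AoI.
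\end{example}

\section{Conclusion}
We have shown that the growth of the AoI with memory, found in \cite{guan} for the GE channel, is a property of state holding on any on-off channel. With Bernoulli arrivals, the FCFS AoI of one link obeys the exact law \eqref{eq:law}, so the base system determines the performance at every memory. The same law bounds every network of the form \eqref{eq:net} from below and makes its AoI stochastically nondecreasing in the memory. Our results do not cover channels that hold a hidden erasure probability. We do not know whether the FCFS \emph{average} AoI with Bernoulli arrivals is monotone for all such channels.

\appendix[Proof of Lemma~\ref{lem:sort}]
Write $F(\epsilon,\mathbf n)$ for the value of $f(x(\epsilon),y(\epsilon))$ when $(N_1,\dots,N_L)=\mathbf n$. Fix $i<j$. Let $\epsilon^*$ be $\epsilon$ with its entries $i$ and $j$ put in nonincreasing order. Take $\mathbf n$ with $n_i\ge n_j$, and let $\mathbf n'$ be $\mathbf n$ with these two entries exchanged.

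Since $\epsilon^*_i\ge\epsilon^*_j$, passing from $\mathbf n'$ to $\mathbf n$ cannot decrease $x(\epsilon^*)$ or increase $y(\epsilon^*)$. Hence $F(\epsilon^*,\mathbf n)\ge F(\epsilon^*,\mathbf n')$. Exchanging two entries of $\epsilon$ has the same effect on $F$ as exchanging those of $\mathbf n$. Therefore
\begin{align}
F(\epsilon^*,\mathbf n)=\max\{F(\epsilon,\mathbf n),F(\epsilon,\mathbf n')\},\qquad
F(\epsilon^*,\mathbf n')=\min\{F(\epsilon,\mathbf n),F(\epsilon,\mathbf n')\}.
\end{align}
Let $u$ and $u'$ be the maxima over $\mathcal F$ of $F(\epsilon,\mathbf n)$ and $F(\epsilon,\mathbf n')$, respectively. Then
\begin{align}
\max_{\epsilon\in\mathcal F}F(\epsilon^*,\mathbf n)+\max_{\epsilon\in\mathcal F}F(\epsilon^*,\mathbf n')\le\max\{u,u'\}+\min\{u,u'\}=u+u'.
\end{align}
The vectors $\mathbf n$ and $\mathbf n'$ are equally likely, because the $N_i$ are i.i.d. Replacing every $\epsilon\in\mathcal F$ by $\epsilon^*$ thus does not increase the expected maximum. Finally, apply this step to the pairs $(1,2),(2,3),\dots,(L-1,L)$, and repeat the sweep $L$ times. This sorts all vectors of $\mathcal F$ simultaneously. \QEDA

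\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.
\bibitem{kosta} A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' arXiv:2002.08798, 2020.
\bibitem{buyukates} B.~Buyukates and S.~Ulukus, ``Age of information with Gilbert-Elliot servers and samplers,'' arXiv:2002.05711, 2020.
\bibitem{yao} G.~Yao, A.~M. Bedewy, and N.~B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.
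\bibitem{dadlani} A.~Dadlani, H.~Tabassum, M.~Senthil Kumar, and M.~Moradian, ``Joint freshness and age-dispersion control over finite-state Markov wireless channels,'' arXiv:2609.16569, 2026.
\bibitem{gauss} ``Effects of the auto-correlation of delays on the age of information: A Gaussian process framework,'' arXiv:2505.12885, 2025.
\bibitem{guan} Q.~Guan and X.~Xu, ``Impact of channel memory on the data freshness,'' arXiv:2206.12797, 2022.
\bibitem{ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, pp.~602--609, 1978.
\bibitem{chang} C.-S. Chang, X.~Chao, and M.~Pinedo, ``Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~23, pp.~210--228, 1991.
\bibitem{baeuerle} N.~B\"auerle and T.~Rolski, ``A monotonicity result for the workload in Markov-modulated queues,'' \emph{J. Appl. Probab.}, vol.~35, pp.~741--747, 1998.
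\bibitem{leskela} L.~Leskel\"a, ``Ross's second conjecture and supermodular stochastic ordering,'' \emph{Queueing Syst.}, vol.~100, pp.~213--215, 2022; arXiv:2204.11856.
\bibitem{shmalo} Y.~Shmalo, ``Finite-state counterexamples to Ross's second queueing conjecture,'' arXiv:2609.25084, 2026.
\bibitem{ramaswami} V.~Ramaswami, ``Matrix analytic methods for stochastic fluid flows,'' in \emph{Proc. 16th Int. Teletraffic Congress}, 1999.
\bibitem{baernstein} A.~Baernstein II and B.~A. Taylor, ``Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space,'' \emph{Duke Math. J.}, vol.~43, pp.~245--268, 1976.
\bibitem{baccelli} F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.
\bibitem{noroozi} M.~Noroozi and M.~Fidler, ``A min-plus model of age-of-information with worst-case and statistical bounds,'' in \emph{Proc. IEEE ICC}, 2022.
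\end{thebibliography}
\end{document}
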